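\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\def\O{\Omega}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\PP{\mathbb{P}_1}
\def\p{\partial}
\def\ES{H^2_0(\O)}
\def\cN{\mathcal{N}}
\def\cE{\mathcal{E}}
\def\cI{\mathcal{I}}
\def\cK{\mathcal{K}}
\def\fA{\mathfrak{A}}
\def\tTh{\tilde T_h}
\def\tV{\widetilde V}
\def\tA{\tilde A}
\def\BTL{B_{\scriptscriptstyle\rm TL}}
\def\dist{\operatorname{dist}}
\begin{document}
\title[Sharp Two-Level Estimates for the Obstacle Problem of Plates]
{Sharp Estimates for Two-Level Additive Schwarz Preconditioners for the Obstacle Problem of Clamped Kirchhoff Plates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study two-level additive Schwarz preconditioners for the linear systems that a primal-dual active set algorithm generates from a partition of unity discretization of the plate obstacle problem. Let $h$ be the mesh size, $H$ the size of the shape regular subdomains and $\delta$ their overlap. For the truncated coarse space of Brenner, Davis and Sung, we improve the condition number bound $\min\{(H/h)^4,\delta^{-3}H^{-1}\}$ to $\min\{(H/h)^3+(H/\delta)^3(1+\ln(H/h)),\,\delta^{-3}H^2\}$ for every active set. If the nodes lie on a square lattice, the bound $(H/h)^{8/3}(H/\delta)$ also holds. On uniform meshes with $H$ small, the minimum of these bounds is the exact order for the worst active set. We then replace truncation by subdomain solves and obtain a coarse space, with at most three functions per subdomain, for which the condition number is $O((H/\delta)^3)$ for every active set.
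\end{abstract}
\maketitle

\section{Introduction}\label{sec:Intro}
Let $\O\subset\R^2$ be a bounded polygon with Lipschitz boundary, let $f\in L_2(\O)$, and let $\varphi\in C(\bar\O)$ be negative on $\p\O$. The displacement of a clamped Kirchhoff plate lying above the obstacle $\varphi$ minimizes
\begin{equation}\label{eq:Energy}
 \frac12a(v,v)-(f,v),\qquad\text{where}\quad a(v,w)=\int_\O D^2v:D^2w\,dx,
\end{equation}
among all $v\in\ES$ with $v\geq\varphi$.

After discretization by the partition of unity method of \cite{BDS14}, this problem can be solved by a primal-dual active set algorithm. Each step requires the solution of a linear system whose operator $\tA_h$ is the stiffness operator restricted to the currently inactive nodes. Brenner, Davis and Sung \cite{BDS18} introduced a two-level additive Schwarz preconditioner $\BTL$ for $\tA_h$, in which the coarse functions are truncated to zero at the active nodes. Their estimate for shape regular subdomains \cite[Theorem~6.2 and Remark~6.4]{BDS18} is
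\begin{equation}\label{eq:Old}
 \kappa(\BTL\tA_h)\leq C\min\big\{(H/h)^4,\ \delta^{-3}H^{-1}\big\},
\end{equation}
where $h$ is the mesh size, $H$ is the size of the subdomains and $\delta$ is their overlap. Without an obstacle, the corresponding bound for plates is $C(H/\delta)^3$ (cf.\ \cite{Brenner96,BW05}), which is sharp for small overlap \cite{Brenner00}.

Our aim is to determine how much of this gap is real, and then to close it. We assume throughout that the subdomains are shape regular, and we prove three results.
\begin{itemize}
\item[(i)] For the same preconditioner and every active set,
\begin{equation*}
 \kappa(\BTL\tA_h)\leq C\min\Big\{\Big(\frac Hh\Big)^3+\Big(\frac H\delta\Big)^3\Big(1+\ln\frac Hh\Big),\ \frac{H^2}{\delta^3}\Big\}.
\end{equation*}
If the nodes lie on a square lattice, then $\kappa(\BTL\tA_h)\leq C(H/h)^{8/3}(H/\delta)$ as well (Theorem~\ref{thm:Upper}).
\item[(ii)] On uniform meshes with $H$ small, the minimum of these three bounds is attained up to a constant by some active set, for all $h\leq\delta\leq H$ (Theorem~\ref{thm:Lower}). In particular, truncation does not give the obstacle-free bound.
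\item[(iii)] A different coarse space, with at most three functions per subdomain, gives the bound $C(H/\delta)^3$ for every active set (Theorem~\ref{thm:Modified}). Its construction reuses the subdomain factorizations and involves no eigenvalue problem. For rectangular subdomains and $1\leq M\leq H/\delta$, the use of $O(M)$ functions per subdomain gives $C(H/(M\delta))^3$ (Theorem~\ref{thm:Enriched}). On uniform meshes with $H$ small, no coarse space of that size has a better worst-case order (Theorem~\ref{thm:Optimal}).
\end{itemize}

There is little earlier work on two-level methods for fourth order obstacle problems. The approach of \cite{BDS18} was carried over to $C^0$ interior penalty methods in \cite{BSW22}. Park \cite{Park23} applied a nonlinear Schwarz method directly to the variational inequality, and obtained a stability constant of order $(H/h)^4(1+\ln(H/h))(H/\delta)^3$ on uniform rectangular meshes. His algorithm is different from those considered here. However, he also chooses local affine approximations by a case distinction, and he also uses a logarithmic Sobolev estimate and the integrality of lattice determinants. For second order problems, truncated coarse functions are surveyed in \cite{GK09}, and the analysis of a multilevel method by means of the coarse functions that avoid a Dirichlet set appears in \cite{KY94}.

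The coarse space in (iii) starts from the partition of unity coarse spaces of \cite{Nicolaides87,Sarkis02}; see \cite{VMB96,Park24} for related constructions for higher order problems. Its analysis resembles the local projection argument for spectral coarse spaces \cite{GenEO}, which require eigenvalue problems on the subdomains. Enrichment along the interfaces was studied for second order problems in \cite{GLR15}.

Sections~\ref{sec:PUM}--\ref{sec:DD} describe the discretization, the active set algorithm and the domain decomposition. We prove (i) in Section~\ref{sec:Upper}, (ii) in Section~\ref{sec:Lower} and (iii) in Section~\ref{sec:Modified}. Section~\ref{sec:Conclusions} contains some final comments.

We write $X\lesssim Y$ for $X\leq CY$, and $X\approx Y$ if $X\lesssim Y\lesssim X$. The constants depend only on $\O$ and on the constants in the stated assumptions. They never depend on $h$, $H$, $\delta$, $M$ or the active set. Members of $\ES$ are extended by zero to $\R^2$, $|\cdot|_2$ stands for $|\cdot|_{H^2(\O)}$, and $\PP$ is the space of affine functions.

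\section{A Partition of Unity Method}\label{sec:PUM}
The space $V_h\subset\ES$ of \cite{BDS14,BDS18} is obtained by gluing biquadratic polynomials with a flat-top partition of unity on patches of size $h$. Its degrees of freedom are the values on a set $\cN_h\subset\O$ of nodes. We need only the following of its properties.

Distinct nodes are at distance $\gtrsim h$. The nodal basis function $b_p$ is supported within distance $Ch$ of $p$ and satisfies $|b_p|_2\lesssim h^{-1}$. Hence
\begin{equation}\label{eq:Inverse}
 |v|_2^2\lesssim h^{-2}\sum_{p\in\cN_h}v(p)^2\qquad\forall\,v\in V_h.
\end{equation}
The interpolation operator $\Pi_h\zeta=\sum_{p\in\cN_h}\zeta(p)b_p$ is stable \cite[Section~2]{BDS18}:
\begin{equation}\label{eq:Stable}
 |\Pi_h\zeta|_2\lesssim|\zeta|_2\qquad\forall\,\zeta\in\ES.
\end{equation}

Some results use the additional condition
\begin{itemize}
\item[(L)] $\cN_h$ is contained in a translate of $\eta\Z^2$, where $\eta\approx h$.
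\end{itemize}
On a square divided into square cells of width $h$, with the flat-top parameter $1/3$ used in the computations of \cite{BDS14}, condition (L) holds with $\eta=h/3$.

The coarse generalized finite element space $V_H\subset\ES$ is built in the same way on connected open patches $\omega_i$ that meet $\O$ and have diameter $\approx H$. A disc of radius $H$ meets a bounded number of them. The associated partition of unity satisfies
\begin{equation}\label{eq:Phi}
 \Phi_i\geq0,\quad\operatorname{supp}\Phi_i\subset\omega_i,\quad\sum_i\Phi_i=1\ \text{on }\O,\quad
 |\Phi_i|_{W^k_\infty}\lesssim H^{-k}\quad(0\leq k\leq2).
\end{equation}
Let $\cI$ be the set of indices with $\bar\omega_i\subset\O$. For $i\in\cI$ we have $\Phi_i\PP\subset V_H$.

\section{A Primal-Dual Active Set Algorithm}\label{sec:PDAS}
The discrete problem is to minimize \eqref{eq:Energy} over all $v\in V_h$ with $v\geq\varphi$ on $\cN_h$. A step of the primal-dual active set algorithm \cite{HIK03} selects a set $\fA\subsetneq\cN_h$, sets the unknown equal to $\varphi$ on $\fA$, and solves the equilibrium equations at the remaining nodes. The operator to be inverted is $\tA_h:\tV_h\to\tV_h'$, where
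\begin{equation*}
 \tV_h=\{v\in V_h:\,v=0\text{ on }\fA\},\qquad\langle\tA_hv,w\rangle=a(v,w)\quad\forall\,v,w\in\tV_h.
\end{equation*}
The truncation operator $\tTh:V_h\to\tV_h$ sets the values on $\fA$ to zero and keeps all other nodal values.

\begin{remark}
We allow $\fA$ to be arbitrary. In fact every $\fA$ is the exact active set for some mesh-dependent data. Take $\varphi=-1$ and $u_h=-\sum_{p\in\fA}b_p$, and define $f\in V_h$ by $(f,v)=a(u_h,v)-\sum_{p\in\fA}v(p)$ for all $v\in V_h$. Then $u_h$ is the discrete solution, with multiplier $1$ on $\fA$.
\end{remark}

\section{Domain Decomposition}\label{sec:DD}
Let $h\leq\delta\leq H\leq1$ and put
\begin{equation}\label{eq:Parameters}
 n=H/h,\qquad\mu=(H/\delta)^3,\qquad L=1+\ln n,
\end{equation}
so that $1\leq\mu\leq n^3$. Let $D_1,\ldots,D_J\subset\O$ be overlapping subdomains of diameter $\approx H$ such that a disc of radius $H$ meets a bounded number of them. As in \cite{BDS18}, we assume that there are nonnegative functions $\psi_j\in W^2_\infty(\R^2)$ with
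\begin{equation}\label{eq:Psi}
 \sum_{j=1}^J\psi_j=1\ \text{on }\O,\quad\psi_j=0\ \text{on }\O\setminus D_j,\quad
 |\psi_j|_{W^k_\infty(\O)}\lesssim\delta^{-k}\quad(0\leq k\leq2).
\end{equation}
Let $\Gamma_j(r)=\{x\in D_j:\dist(x,\p D_j)<r\}$ and $\Gamma_j=\Gamma_j(c_1\delta)$ for a fixed $c_1>0$. By \emph{shape regularity} we mean that $\nabla\psi_j=0$ on $D_j\setminus\Gamma_j$ and
\begin{equation}\label{eq:Strip}
 \|g\|_{L_2(\Gamma_j)}^2\lesssim\delta\big(H^{-1}\|g\|_{L_2(D_j)}^2+H|g|_{H^1(D_j)}^2\big)\qquad\forall\,g\in H^1(D_j).
\end{equation}
This is the usual strip inequality, valid for subdomains that are uniformly Lipschitz after scaling (cf.\ \cite[Lemma~3.10]{TW05}). We use the scaled norm
\begin{equation*}
 \|z\|_{H,G}^2=\sum_{k=0}^2H^{2k-4}|z|_{H^k(G)}^2.
\end{equation*}
The product rule gives
\begin{equation}\label{eq:Product}
 |\psi_jz|_2^2\lesssim|z|_{H^2(D_j)}^2+\delta^{-2}\|\nabla z\|_{L_2(\Gamma_j)}^2+\delta^{-4}\|z\|_{L_2(\Gamma_j)}^2,
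\end{equation}
and \eqref{eq:Strip}, applied to $z$ and $\nabla z$, turns this into
\begin{equation}\label{eq:Overlap}
 |\psi_jz|_2^2\lesssim\mu\|z\|_{H,D_j}^2\qquad\forall\,z\in H^2(D_j).
\end{equation}

For $1\leq j\leq J$, let $\tV_j$ consist of the members of $\tV_h$ that vanish at the nodes outside $D_j$. Any coarse space $\tV_0\subset\tV_h$ defines a preconditioner
\begin{equation}\label{eq:B}
 B=\sum_{j=0}^JI_jA_j^{-1}I_j^t,
\end{equation}
where $I_j:\tV_j\to\tV_h$ is the inclusion and $A_j=I_j^t\tA_hI_j$. By the additive Schwarz theory \cite[Section~7.1]{BS08},
\begin{equation*}
 \langle B^{-1}v,v\rangle=\min\Big\{\sum_{j=0}^J|v_j|_2^2:\ v=\sum_{j=0}^Jv_j,\ v_j\in\tV_j\Big\}.
\end{equation*}
The supports of the local spaces have bounded overlap, so $|\sum_{j\geq1}v_j|_2^2\lesssim\sum_{j\geq1}|v_j|_2^2$. Since $B\tA_h$ is a sum of $a$-orthogonal projections, we obtain $1\leq\lambda_{\max}(B\tA_h)\lesssim1$ and
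\begin{equation}\label{eq:Kappa}
 \kappa(B\tA_h)\approx\max_{0\neq v\in\tV_h}\frac{\langle B^{-1}v,v\rangle}{|v|_2^2}.
\end{equation}
Writing $v_0=v-\sum_{j\geq1}v_j$, we also see that every decomposition of $v$ satisfies
\begin{equation}\label{eq:LocalOnly}
 \langle B^{-1}v,v\rangle\lesssim|v|_2^2+\sum_{j=1}^J|v_j|_2^2.
\end{equation}

Finally, let $S$ be a square or a disc of diameter $r$ and let $v\in H^2(S)$. Denote by $\ell_S\in\PP$ the function for which $v-\ell_S$ and its gradient have mean zero on $S$. The Poincar\'e and Sobolev inequalities give
\begin{equation}\label{eq:Poincare}
 \sum_{k=0}^2r^{k-2}|v-\ell_S|_{H^k(S)}+r^{-1}\|v-\ell_S\|_{L_\infty(S)}\lesssim|v|_{H^2(S)}.
\end{equation}
Suppose that $v\in\ES$ and that $S$ contains a disc of radius $\approx r$ centered on $\p\O$, where $r\lesssim1$. Then $v$ vanishes on a fixed fraction of $S$, and \eqref{eq:Poincare} also holds with $0$ in place of $\ell_S$.

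\section{The Two-Level Preconditioner with Truncation}\label{sec:Upper}
The preconditioner $\BTL$ of \cite{BDS18} is \eqref{eq:B} with
\begin{equation*}
 \tV_0=\tTh\Pi_hV_H.
\end{equation*}
The proof of \eqref{eq:Old} truncates the $L_2$ projection of $v$ onto $V_H$. We let the coarse approximation depend on the active set, and choose it separately on each patch.

Fix $v\in\tV_h$. Let $S_i$ be an axis-parallel open square of side $\approx H$ that contains all points within distance $2H$ of $\omega_i$. Put
\begin{equation*}
 \ell_i=\ell_{S_i},\qquad s_i=|\nabla\ell_i|,\qquad e_i=|v|_{H^2(S_i)},\qquad\fA_i=\fA\cap\omega_i.
\end{equation*}
The squares have bounded overlap, so $\sum_ie_i^2\lesssim|v|_2^2$. For $i\in\cI$ and $q\in\PP$ define
\begin{equation*}
 \cE_i(q)=\mu H^{-2}\|\ell_i-q\|_{L_\infty(S_i)}^2+h^{-2}\sum_{p\in\fA_i}q(p)^2,\qquad\cE_i^*=\min_{q\in\PP}\cE_i(q).
\end{equation*}
The first term is the cost of departing from $\ell_i$, and the second is the cost of truncation.

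\begin{lemma}\label{lem:Decomposition}
We have $\langle\BTL^{-1}v,v\rangle\lesssim\mu|v|_2^2+\sum_{i\in\cI}\cE_i^*$.
\end{lemma}
\begin{proof}
Let $q_i$ minimize $\cE_i$ for $i\in\cI$, and let $q_i=0$ for $i\notin\cI$. Then $w=\sum_i\Phi_iq_i\in V_H$, and $z=v-w=\sum_i\Phi_i(v-q_i)$. We use \eqref{eq:Phi}, together with \eqref{eq:Poincare} for $i\in\cI$ and its boundary version for $i\notin\cI$, to get
\begin{equation}\label{eq:z}
 \|z\|_{H,\O}^2\lesssim\sum_i\|v-q_i\|_{H,S_i}^2\lesssim|v|_2^2+H^{-2}\sum_{i\in\cI}\|\ell_i-q_i\|_{L_\infty(S_i)}^2.
\end{equation}
Take $v_0=\tTh\Pi_hw\in\tV_0$ and $v_j=\tTh\Pi_h(\psi_jz)\in\tV_j$ for $j\geq1$. Their sum is $\tTh\Pi_hv=v$.

Since $v=0$ on $\fA$, the difference $v_j-\Pi_h(\psi_jz)$ has the value $\psi_j(p)w(p)$ at $p\in\fA$ and vanishes at the other nodes. Therefore \eqref{eq:Inverse}, \eqref{eq:Stable} and \eqref{eq:Overlap} imply
\begin{equation*}
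 \sum_{j=1}^J|v_j|_2^2\lesssim\mu\|z\|_{H,\O}^2+h^{-2}\sum_{p\in\fA}w(p)^2\sum_{j=1}^J\psi_j(p)^2.
\end{equation*}
Here $\sum_j\psi_j(p)^2\leq1$, and $w(p)^2\leq\sum_i\Phi_i(p)q_i(p)^2$ by convexity. The lemma follows from \eqref{eq:z} and \eqref{eq:LocalOnly}.
\end{proof}

If $\fA_i$ is empty, then $\cE_i^*=\cE_i(\ell_i)=0$. Otherwise \eqref{eq:Poincare} gives
\begin{equation}\label{eq:SmallValues}
 \|v-\ell_i\|_{L_\infty(S_i)}\leq C_0He_i,\qquad|\ell_i(p)|\leq C_0He_i\quad\forall\,p\in\fA_i,
\end{equation}
for some constant $C_0$, and hence
\begin{equation}\label{eq:TwoChoices}
 \cE_i(0)\lesssim\mu(s_i^2+e_i^2),\qquad\cE_i(\ell_i)\lesssim n^2e_i^2\,\#\fA_i.
\end{equation}
The next lemma exploits the fact that a function with a large slope cannot vanish at many nodes.

\begin{lemma}\label{lem:Local}
For $i\in\cI$ we have $\cE_i^*\lesssim(n^3+\mu L)e_i^2$. Under {\rm(L)} we also have $\cE_i^*\lesssim n^{8/3}\mu^{1/3}e_i^2$.
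\end{lemma}
\begin{proof}
We may assume that $\fA_i\neq\emptyset$. We first show that
\begin{equation}\label{eq:LogLip}
 |\ell_i(p)-\ell_i(p')|\leq C_1L^{1/2}e_i|p-p'|\qquad\forall\,p,p'\in\fA_i.
\end{equation}
For $p\neq p'$, choose a square $S\subset S_i$ of side $r\approx|p-p'|\gtrsim h$ whose closure contains both points. The vectors $\nabla\ell_S$ and $\nabla\ell_i$ are the means of $\nabla v$ over $S$ and $S_i$. The potential estimate on convex sets \cite[Lemma~7.16]{GT} reads
\begin{equation*}
 |\nabla v(x)-\nabla\ell_i|\lesssim\int_{S_i}\frac{|D^2v(y)|}{|x-y|}\,dy\qquad\text{for a.e. }x\in S_i.
\end{equation*}
Averaging over $x\in S$ and using the Cauchy--Schwarz inequality, we find
\begin{equation*}
 |\nabla\ell_S-\nabla\ell_i|\lesssim\int_{S_i}\frac{|D^2v(y)|}{r+|y-p|}\,dy\lesssim L^{1/2}e_i.
\end{equation*}
Also $|\ell_S(p)|+|\ell_S(p')|\lesssim re_i$ by \eqref{eq:Poincare}, because $v(p)=v(p')=0$. These two estimates give \eqref{eq:LogLip}.

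If $s_i\leq2C_1L^{1/2}e_i$, then $\cE_i(0)\lesssim\mu Le_i^2$. Otherwise \eqref{eq:LogLip} shows that the component of $p-p'$ along $\nabla\ell_i$ has length at most $|p-p'|/2$. The orthogonal projections of the points of $\fA_i$ onto a level line of $\ell_i$ are then at mutual distance $\gtrsim h$. Thus $\#\fA_i\lesssim n$ and $\cE_i(\ell_i)\lesssim n^3e_i^2$. This proves the first assertion.

Now assume (L). Since $\mu L\leq\mu^{1/3}n^2L\lesssim n^{8/3}\mu^{1/3}$, it is enough to bound $\cE_i^*$ by a multiple of either $\mu Le_i^2$ or $n^{8/3}\mu^{1/3}e_i^2$.

Suppose that $\fA_i$ is collinear. If it is a single point $p$, let $g$ be the constant $\ell_i(p)$. If not, let $g\in\PP$ agree with $\ell_i$ on the line through $\fA_i$ and be constant in the normal direction. By \eqref{eq:SmallValues} and \eqref{eq:LogLip}, $\|g\|_{L_\infty(S_i)}\lesssim HL^{1/2}e_i$. As $\ell_i-g$ vanishes on $\fA_i$, we have $\cE_i(\ell_i-g)\lesssim\mu Le_i^2$.

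Suppose that $\fA_i$ is not collinear. If $s_i\leq e_i$, then $\cE_i(0)\lesssim\mu e_i^2$, so let $s_i>e_i$. The convex hull of $\fA_i$ lies in $\{x\in S_i:|\ell_i(x)|\leq C_0He_i\}$, which has area $\lesssim H^2e_i/s_i$. A triangulation of the hull with vertex set $\fA_i$ has at least $\#\fA_i-2\geq\#\fA_i/3$ triangles, and each has area at least $\eta^2/2$. Hence $\#\fA_i\lesssim n^2e_i/s_i$, and \eqref{eq:TwoChoices} yields
\begin{equation*}
 \cE_i^*\lesssim\min\{\mu s_i^2,\ n^4e_i^3/s_i\}\leq(\mu s_i^2)^{1/3}(n^4e_i^3/s_i)^{2/3}=n^{8/3}\mu^{1/3}e_i^2.\qedhere
\end{equation*}
\end{proof}

We also need a global bound for the slopes on the patches that contain active nodes. It gains a factor $H$ over the direct estimate $\sum_is_i^2\lesssim H^{-2}|v|_2^2$.

\begin{lemma}\label{lem:Slopes}
We have $\sum_{i\in\cI,\,\fA_i\neq\emptyset}s_i^2\lesssim H^{-1}|v|_2^2$.
\end{lemma}
\begin{proof}
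The indices with $s_i\leq8C_0e_i$ contribute at most $C|v|_2^2$. By symmetry it suffices to treat the set $\cI_1$ of the remaining indices for which $|\p_1\ell_i|\geq|\p_2\ell_i|$. For these, $|\p_1\ell_i|\geq s_i/2$.

For $i\in\cI_1$, fix $p=(p_1,p_2)\in\fA_i$ and let $T_i=(p_2-H/2,p_2+H/2)$. If $y\in T_i$, then $(p_1\pm H,y)\in S_i$, and \eqref{eq:SmallValues} gives
\begin{equation*}
 |v(p_1\pm H,y)\mp H\p_1\ell_i|\leq\tfrac12H|\p_1\ell_i|+2C_0He_i<H|\p_1\ell_i|.
\end{equation*}
So $v(\cdot,y)$ changes sign, and it has a zero $t_i$ with $(t_i,y)\in S_i$.

For almost every $y$, the function $g=v(\cdot,y)$ belongs to $H^2(\R)$ and has compact support. By Rolle's theorem, $g'$ vanishes between any two zeros of $g$, and it also vanishes far to the left. Integrating $((g')^2)'$ over disjoint intervals, we obtain
\begin{equation*}
 \sum_{t\in Z}g'(t)^2\leq2\int_\R|g'g''|\,dx_1
\end{equation*}
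for every finite set $Z$ of zeros of $g$. A given zero equals $t_i$ for a bounded number of indices $i$. Moreover, the one-dimensional Sobolev inequality gives
\begin{equation*}
 |g'(t_i)-\p_1\ell_i|^2\lesssim G_i(y):=\int_{\{x_1:(x_1,y)\in S_i\}}\big(H^{-1}|g'-\p_1\ell_i|^2+H|g''|^2\big)dx_1.
\end{equation*}
Consequently
\begin{equation*}
 \sum_{i\in\cI_1:\,y\in T_i}s_i^2\lesssim\int_\R|g'g''|\,dx_1+\sum_{i\in\cI_1}G_i(y).
\end{equation*}
By \eqref{eq:Poincare}, $\int G_i\,dy\lesssim He_i^2$. Integration in $y$ and the Poincar\'e--Friedrichs inequality now give
\begin{equation*}
 H\sum_{i\in\cI_1}s_i^2\lesssim|v|_{H^1(\O)}|v|_2+H|v|_2^2\lesssim|v|_2^2.\qedhere
\end{equation*}
\end{proof}

\begin{theorem}\label{thm:Upper}
Under the assumptions of Sections~\ref{sec:PUM} and \ref{sec:DD}, every active set satisfies
\begin{equation}\label{eq:Upper}
 \kappa(\BTL\tA_h)\lesssim\min\{n^3+\mu L,\ \mu/H\},
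\end{equation}
where $n$, $\mu$ and $L$ are given by \eqref{eq:Parameters}. If {\rm(L)} also holds, then
\begin{equation}\label{eq:K}
 \kappa(\BTL\tA_h)\lesssim\cK:=\min\{n^3+\mu L,\ \mu/H,\ n^{8/3}\mu^{1/3}\}.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:Kappa} and Lemma~\ref{lem:Decomposition}, it suffices to estimate $\sum_{i\in\cI}\cE_i^*$. Summing Lemma~\ref{lem:Local} over $i$ gives the bound $n^3+\mu L$ and, under (L), the bound $n^{8/3}\mu^{1/3}$. The first estimate in \eqref{eq:TwoChoices} and Lemma~\ref{lem:Slopes} give the bound $\mu/H$.
\end{proof}

\begin{remark}\label{rem:Thick}
Suppose that, whenever $\fA_i\neq\emptyset$, the square $S_i$ contains three active nodes that span a triangle of area $\gtrsim H^2$. Then $|\ell_i|\lesssim He_i$ at these nodes, so $s_i\lesssim e_i$. By \eqref{eq:TwoChoices} we get $\kappa(\BTL\tA_h)\lesssim\mu$. Truncation therefore loses nothing on active sets that are thick at the scale $H$.
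\end{remark}

\subsection{Small Overlap}
For $\delta\approx h$ we have
\begin{equation*}
 \cK\approx(H/h)^3\min\{1+\ln(H/h),\ H^{-1}\},
\end{equation*}
and this bound does not require (L). It exceeds the obstacle-free bound by at most a logarithm.

\subsection{Generous Overlap}
For $\delta\approx H$ we have
\begin{equation*}
 \cK\approx\min\{(H/h)^{8/3},\ H^{-1}\},
\end{equation*}
whereas \eqref{eq:Old} gives $\min\{(H/h)^4,H^{-4}\}$. Without (L), the exponent $8/3$ in our bound is replaced by $3$.

\section{A Matching Lower Bound}\label{sec:Lower}
We call the meshes \emph{uniform} if (L) and the following conditions hold, for a fixed closed square $Q\subset\O$ and fixed constants $d\geq1$ and $0<\gamma\leq1$.
\begin{itemize}
\item[(U1)] $\cN_h$ contains all points in $Q$ of a translate of $h\Z^2$.
\item[(U2)] In $Q$, the members of $V_H$ are polynomials of total degree at most $d$ on the cells of a rectangular grid whose parallel lines are at least $\gamma H$ apart.
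\item[(U3)] Each $D_j$ lies within distance $C\delta$ of a cell of a second rectangular grid, whose consecutive parallel lines are between $\gamma H$ and $H/\gamma$ apart.
\end{itemize}
All grids are axis-parallel, and they need not be nested. These conditions hold with $d=10$ for the construction of \cite{BDS14} on a square, with square cells on both levels, flat-top parameter $1/3$ and a checkerboard of overlapping subdomains.

After a translation, we may assume that the lattice in (U1) is $h\Z^2$ and that $[-R,R]^2\subset Q$ for a fixed $R>0$. Let $x_1=a_k$ be the vertical lines of the grid in (U3) with $|a_k|\leq R/4$. If $H\leq H_0$ for a sufficiently small constant $H_0$, their number is $\approx H^{-1}$.

The first lemma says that the local spaces reproduce values on these lines only at a high cost (cf.\ \cite{Brenner00}).

\begin{lemma}\label{lem:Interface}
Assume {\rm(U1)} and {\rm(U3)}. Let $\alpha_k\in h\Z$ satisfy $|\alpha_k-a_k|\leq h$, and let $Y$ be a set of points of $h\Z^2\cap Q$ on the lines $x_1=\alpha_k$. Then
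\begin{equation*}
 h\sum_{p\in Y}\Big(\sum_{j=1}^Jv_j(p)\Big)^2\lesssim\delta^3\sum_{j=1}^J|v_j|_2^2\qquad\forall\,v_j\in\tV_j.
\end{equation*}
\end{lemma}
\begin{proof}
For each $j$ and $k$, the function $v_j$ vanishes on one of the half-planes $x_1>a_k+C\delta$ and $x_1<a_k-C\delta$. Taylor's formula in $x_1$ gives
\begin{equation*}
 \int_\R v_j(x_1,x_2)^2\,dx_2\lesssim\delta^3|v_j|_2^2\qquad\text{for }|x_1-\alpha_k|\leq h/2.
\end{equation*}
On the square $\tau_p$ of side $h$ centered at $p$, the Sobolev inequality gives
\begin{equation*}
 v_j(p)^2\lesssim h^{-2}\|v_j\|_{L_2(\tau_p)}^2+h^2|v_j|_{H^2(\tau_p)}^2.
\end{equation*}
Summing over the points of $Y$ on one line, we obtain $h\sum_pv_j(p)^2\lesssim(\delta^3+h^3)|v_j|_2^2$. The support of each $v_j$ meets a bounded number of the lines, and a bounded number of the $v_j$ are nonzero at any point. The lemma follows.
\end{proof}

The second lemma bounds the cost of truncation from below. Let $\mathbf e=(0,1)$. We call $p\in\fA$ \emph{exposed} if $p+h\mathbf e,\ldots,p+(d+1)h\mathbf e$ are inactive nodes that lie, together with $p$, in $Q$ and in one closed cell of the grid in (U2).

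\begin{lemma}\label{lem:Exposed}
Assume {\rm(U2)}. If every $p\in\fA$ is exposed, $w\in V_H$ and $v_0=\tTh\Pi_hw$, then $h^{-2}\sum_{p\in\fA}w(p)^2\lesssim|v_0|_2^2$.
\end{lemma}
\begin{proof}
The forward difference of order $d+1$ at $p$ with step $h\mathbf e$ annihilates $w$. On its stencil, $v_0$ differs from $w$ only at $p$, where $v_0(p)=0$. So the difference of $v_0$ equals $\pm w(p)$. The difference also annihilates $\PP$. Hence \eqref{eq:Poincare} gives $|w(p)|\lesssim h|v_0|_{H^2(S_p)}$, where $S_p$ is a square of side $\approx h$ that contains the stencil. These squares have bounded overlap.
\end{proof}

We will also use an elementary sampling inequality. Let $t_1<\dots<t_N$ be equally spaced, with $N\geq d+1$, and let $I\supset[t_1,t_N]$ be an interval with $|I|\lesssim t_N-t_1$. Then every polynomial $q$ of degree at most $d$ satisfies
\begin{equation}\label{eq:Sampling}
 \|q\|_{L_\infty(I)}^2+|I|^2\|q'\|_{L_\infty(I)}^2\lesssim\frac1N\sum_{i=1}^Nq(t_i)^2.
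\end{equation}
Indeed, scale $[t_1,t_N]$ to $[0,1]$. The quadratic forms on the right are positive definite and converge to $\int_0^1q^2$ as $N\to\infty$, so they are uniformly positive definite.

\begin{theorem}\label{thm:Lower}
Assume that the meshes are uniform. There is a constant $H_0>0$ such that, for $h\leq\delta\leq H\leq H_0$,
\begin{equation*}
 \max_\fA\kappa(\BTL\tA_h)\approx\cK=\min\Big\{\Big(\frac Hh\Big)^3+\Big(\frac H\delta\Big)^3\Big(1+\ln\frac Hh\Big),\ \frac{H^2}{\delta^3},\ \Big(\frac Hh\Big)^{8/3}\frac H\delta\Big\}.
\end{equation*}
\end{theorem}
\begin{proof}
The upper bound is \eqref{eq:K}. Since $\kappa\geq1$, and $\cK$ is bounded when $n$ is bounded, we may assume that $n$ exceeds a large constant. Put $\rho=\gamma H/100$, so that $h\leq\rho/2$. We will place $\approx H^{-1}$ small clusters of active nodes along the zero line of an affine function.

\smallskip
\emph{Step 1: Location of the clusters.}
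For each $k$, at least one of the intervals $(a_k,a_k+50\rho)$ and $(a_k-50\rho,a_k)$ contains the abscissa of no vertical line of the grid in (U2). After a reflection in $x_1$ if necessary, the first alternative holds for at least half of the indices. We keep these indices and choose $\alpha_k\in h\Z\cap[a_k,a_k+h)$.

Given an integer $m\geq1$ and $b\in h\Z\cap[0,50\rho]$, let
\begin{equation*}
 \ell(x)=x_2-x_1/m-b,\qquad x^k=(\alpha_k,\ b+\alpha_k/m),\qquad R_k=x^k+[0,10\rho]^2,
\end{equation*}
so that $\ell(x^k)=0$. There are at least $50\rho/h$ choices of $b$. For a given $k$, the square $R_k$ meets a horizontal line of the grid in (U2) for at most $10\rho/h+1\leq11\rho/h$ of them. Hence we can fix $b$ so that at least half of the squares $R_k$ meet no such line. We keep only these indices.

There remain $\approx H^{-1}$ indices, and each $w\in V_H$ is a polynomial of degree at most $d$ on each $R_k$. The squares $x^k+[-10\rho,10\rho]^2$ are disjoint, and they lie in $[-R/2,R/2]^2$ if $H_0$ is small.

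\smallskip
\emph{Step 2: Two kinds of clusters.}
We construct sets $\fA^k\subset h\Z^2\cap(x^k+[0,4\rho]^2)$, smooth functions $g_k$, and numbers $t\in(0,\rho]$, $N$ and $E$, with the following properties.
\begin{itemize}
\item[(a)] Every point of $\fA=\bigcup_k\fA^k$ is exposed.
\item[(b)] $g_k$ is supported in $x^k+[-5\rho,5\rho]^2$, $g_k=\ell$ on $\fA^k$, and $|g_k|_2^2\lesssim E$.
\item[(c)] $q(x^k)^2+q(x^k+t\mathbf e)^2\lesssim N^{-1}\sum_{p\in\fA^k}q(p)^2$ for all polynomials $q$ of degree at most $d$.
\end{itemize}

\emph{Two rows.} Assume that $(d+1)mh\leq\rho$, and let $t\leq\rho$ be a positive multiple of $h/m$. Let $\fA^k$ consist of the points $p\in h\Z^2$ such that either
\begin{equation*}
 \ell(p)=0\ \text{ and }\ 0\leq p_1-\alpha_k\leq\rho,\qquad\text{or}\qquad\ell(p)=t\ \text{ and }\ 2\rho\leq p_1-\alpha_k\leq3\rho.
\end{equation*}
On each of the lines $\ell=0$ and $\ell=t$, the lattice points form an arithmetic progression with step $(mh,h)$. Each row therefore has at least $d+1$ points, their number is comparable to $\rho/(mh)$, and their abscissas span an interval of length at least $\rho/3$. Since $x^k$ and $x^k+t\mathbf e$ lie on these two lines, \eqref{eq:Sampling} gives (c) with $N=n/m$. A vertical line contains at most one point of $\fA$, which gives (a).

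Fix $\beta\in C_c^\infty((1,5)\times(-5,5))$ with $\beta=1$ on $[2,3]\times[0,4]$. The function $g_k(x)=t\beta((x-x^k)/\rho)$ vanishes on the first row and equals $t$ on the second. Thus (a)--(c) hold with
\begin{equation}\label{eq:Rows}
 N=n/m,\qquad E=(t/H)^2.
\end{equation}

\emph{A small block.} Take $m=1$, so that $x^k\in h\Z^2$. Let $t$ be a multiple of $(d+2)h$ with $d(d+2)h\leq t\leq\rho/3$, and set
\begin{equation*}
 \fA^k=x^k+\big((d+2)h\Z^2\cap[0,t]^2\big).
\end{equation*}
Property (a) is clear. Applying \eqref{eq:Sampling} in each variable gives (c) with $N=(t/h)^2$.

Fix a smooth function $\theta$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. With $\Lambda=\ln(\rho/t)\geq1$, define
\begin{equation*}
 g_k(x)=\ell(x)\,\theta\Big(\frac1\Lambda\ln\frac{|x-x^k|}{2t}\Big).
\end{equation*}
This function equals $\ell$ for $|x-x^k|\leq2t$ and vanishes for $|x-x^k|\geq2\rho$. In between, $|\ell(x)|\leq2|x-x^k|$ implies $|D^2g_k(x)|\lesssim(\Lambda|x-x^k|)^{-1}$. Hence $|g_k|_2^2\lesssim\Lambda^{-1}$, and (a)--(c) hold with
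\begin{equation}\label{eq:Block}
 N=(t/h)^2,\qquad E=1/\ln(\rho/t).
\end{equation}

\smallskip
\emph{Step 3: A lower bound in terms of $t$, $N$ and $E$.}
Fix $\chi\in C_c^\infty((-R,R)^2)$ with $\chi=1$ on $[-R/2,R/2]^2$, and put
\begin{equation*}
 v=\Pi_h\Big(\chi\ell-\sum_kg_k\Big).
\end{equation*}
By (b) and \eqref{eq:Stable}, we have $v\in\tV_h$ and $|v|_2^2\lesssim1+E/H$. Let $Y_k$ be the set of points of $h\Z^2$ on the segment $x^k+\{0\}\times[6\rho,10\rho]$. These $\approx n$ nodes are inactive, and $v=\ell$ on them. In particular $v\neq0$.

Consider any decomposition $v=\sum_{j=0}^Jv_j$, and write $v_0=\tTh\Pi_hw$ with $w\in V_H$. On $Y_k$ we have $\ell-w=\sum_{j\geq1}v_j$. Let $\Sigma_k$ be the left edge of $R_k$. Then
\begin{equation*}
 t=\ell(x^k+t\mathbf e)-\ell(x^k)\leq|w(x^k+t\mathbf e)|+|w(x^k)|+t\,\|\p_2(\ell-w)\|_{L_\infty(\Sigma_k)}.
\end{equation*}
We divide by $t$, square, and use (c) and \eqref{eq:Sampling} to obtain
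\begin{equation*}
 1\lesssim\frac1{Nt^2}\sum_{p\in\fA^k}w(p)^2+\frac h{H^3}\sum_{p\in Y_k}(\ell-w)(p)^2.
\end{equation*}
After summation over $k$, Lemmas~\ref{lem:Exposed} and \ref{lem:Interface} give
\begin{equation*}
 \frac1H\lesssim\frac{h^2}{Nt^2}|v_0|_2^2+\frac1\mu\sum_{j=1}^J|v_j|_2^2.
\end{equation*}
The decomposition was arbitrary, so \eqref{eq:Kappa} implies
\begin{equation}\label{eq:Master}
 \kappa(\BTL\tA_h)\gtrsim\min\{\mu,\ Nt^2/h^2\}\,\min\{H^{-1},\ E^{-1}\}.
\end{equation}

\smallskip
\emph{Step 4: Choice of the parameters.}
All the choices below are admissible when $n$ is large.

If $\mu\leq n$, we use two rows with $m=\lceil(n/\mu)^{1/3}\rceil$ and $t=h/m$. By \eqref{eq:Rows}, $Nt^2/h^2=n/m^3\approx\mu$ and $E^{-1}=n^2m^2\approx n^{8/3}\mu^{-2/3}$. Then \eqref{eq:Master} gives
\begin{equation*}
 \kappa(\BTL\tA_h)\gtrsim\min\{\mu/H,\ n^{8/3}\mu^{1/3}\}\geq\cK.
\end{equation*}

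If $\mu>n$, we compare two active sets. The first consists of two rows with $m=1$ and $t=h\lceil(\gamma/200)(\mu/n)^{1/2}\rceil$. Here $t\leq\rho/2+h\leq\rho$, because $\mu\leq n^3$. We have $Nt^2/h^2\approx\mu$ and $E^{-1}\approx n^3/\mu$, so
\begin{equation*}
 \kappa(\BTL\tA_h)\gtrsim\min\{\mu/H,\ n^3\}.
\end{equation*}
The second consists of blocks with $t\approx n^{3/4}h$. By \eqref{eq:Block}, $Nt^2/h^2\approx n^3\geq\mu$ and $E^{-1}\approx L$, so
\begin{equation*}
 \kappa(\BTL\tA_h)\gtrsim\min\{\mu/H,\ \mu L\}.
\end{equation*}
The larger of the last two bounds is at least $\frac12\min\{\mu/H,\,n^3+\mu L\}\geq\frac12\cK$.
\end{proof}

\section{A Two-Level Preconditioner without Truncation}\label{sec:Modified}
Theorem~\ref{thm:Lower} shows that the obstacle-free bound requires a different coarse space. We obtain one by replacing $\tTh$ with the $a$-orthogonal projections $P_j:V_h\to\tV_j$. Given subspaces $W_1,\ldots,W_J$ of $V_h$ that do not depend on $\fA$, let $B_W$ be the preconditioner \eqref{eq:B} with
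\begin{equation}\label{eq:NewCoarse}
 \tV_0=\sum_{j=1}^JP_jW_j.
\end{equation}
The following lemma transfers a local estimate for the problem without an obstacle to every active set.

\begin{lemma}\label{lem:Transfer}
Suppose that, for some $\lambda\geq1$,
\begin{equation}\label{eq:Approximation}
 \sum_{j=1}^J\min_{y\in W_j}|\Pi_h(\psi_jv)-y|_2^2\leq\lambda|v|_2^2\qquad\forall\,v\in V_h.
\end{equation}
Then $\kappa(B_W\tA_h)\lesssim\lambda$ for every active set.
\end{lemma}
\begin{proof}
Let $v\in\tV_h$ and $u_j=\Pi_h(\psi_jv)$, and let $y_j\in W_j$ be the minimizers in \eqref{eq:Approximation}. The function $u_j$ vanishes on $\fA$ and at the nodes outside $D_j$, so $P_ju_j=u_j$. Put $v_j=P_j(u_j-y_j)\in\tV_j$ and $v_0=\sum_jP_jy_j\in\tV_0$. Then
\begin{equation*}
 \sum_{j=0}^Jv_j=\sum_{j=1}^Ju_j=v,\qquad\sum_{j=1}^J|v_j|_2^2\leq\sum_{j=1}^J|u_j-y_j|_2^2\leq\lambda|v|_2^2.
\end{equation*}
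It remains to apply \eqref{eq:LocalOnly} and \eqref{eq:Kappa}.
\end{proof}

\begin{theorem}\label{thm:Modified}
Let $W_j=\Pi_h(\psi_j\PP)$ if $\bar D_j\subset\O$, and $W_j=\{0\}$ otherwise. Then $\dim\tV_0\leq3J$ and, under the assumptions of Sections~\ref{sec:PUM} and \ref{sec:DD}, every active set satisfies
\begin{equation*}
 \kappa(B_W\tA_h)\lesssim(H/\delta)^3.
\end{equation*}
\end{theorem}
\begin{proof}
Let $v\in V_h$, and let $G_j$ be a square of side $\approx H$ that contains all points within distance $H$ of $D_j$. Take $q_j=\ell_{G_j}$ if $\bar D_j\subset\O$, and $q_j=0$ otherwise. Then $\psi_jq_j\in\ES$ and $y_j=\Pi_h(\psi_jq_j)\in W_j$. By \eqref{eq:Stable}, \eqref{eq:Overlap} and \eqref{eq:Poincare} or its boundary version,
\begin{equation*}
 |\Pi_h(\psi_jv)-y_j|_2^2\lesssim|\psi_j(v-q_j)|_2^2\lesssim\mu\|v-q_j\|_{H,D_j}^2\lesssim\mu|v|_{H^2(G_j)}^2.
\end{equation*}
The squares $G_j$ have bounded overlap, so \eqref{eq:Approximation} holds with $\lambda\approx\mu$.
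\end{proof}

\begin{remark}
We have $P_jy=A_j^{-1}F$, where $F$ is the restriction of $a(y,\cdot)$ to $\tV_j$. When the active set changes, the new coarse functions therefore cost at most three solves per subdomain, with the factorizations that \eqref{eq:B} needs anyway. The coarse matrix has a bounded number of nonzero entries per row. If the spanning functions are linearly dependent, the pseudoinverse of this matrix gives the same operator $B_W$.
\end{remark}

\subsection{Enriched Coarse Spaces}
More coarse functions reduce the dependence on the overlap, again uniformly in the active set.

\begin{theorem}\label{thm:Enriched}
Assume in addition that the $D_j$ are rectangles with side lengths $\approx H$, and let $1\leq M\leq H/\delta$. There are explicit spaces $W_j$ with $\dim W_j\lesssim M$ such that every active set satisfies
\begin{equation*}
 \kappa(B_W\tA_h)\lesssim\big(H/(M\delta)\big)^3.
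\end{equation*}
\end{theorem}
\begin{proof}
Fix $j$ and put $\sigma=H/M$. We use a Whitney-type cover associated with the $1$-Lipschitz function $r(x)=\sigma+\dist(x,\p D_j)$. Choose a maximal family of points $x_k\in\bar D_j$ for which the discs $B(x_k,r_k/40)$ are disjoint, where $r_k=r(x_k)$. By maximality, the discs $B(x_k,r_k/8)$ cover $\bar D_j$. We have $r\approx r_k$ on $U_k=B(x_k,r_k/2)$, so the $U_k$ have bounded overlap. They lie in a $CH$-neighborhood $D_j^+$ of $D_j$, and their number is
\begin{equation*}
 \lesssim\int_{D_j^+}r^{-2}\,dx\lesssim H/\sigma=M.
\end{equation*}
Let $B_k=B(x_k,r_k/4)$. Normalizing bump functions gives $\theta_k$ that are smooth near $\bar D_j$, vanish outside $B_k$, sum to $1$ on $D_j$, and satisfy $|\theta_k|_{W^l_\infty(D_j)}\lesssim r_k^{-l}$ for $l\leq2$. Define
\begin{equation*}
 W_j=\operatorname{span}\{\Pi_h(\psi_j\theta_kq):\ q\in\PP,\ \bar B_k\subset\O\}.
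\end{equation*}

Given $v\in V_h$, let $q_k=\ell_{U_k}$ if $\bar B_k\subset\O$, and $q_k=0$ otherwise. In the second case $U_k$ contains a disc of radius $r_k/4$ centered on $\p\O$. Thus \eqref{eq:Poincare} on $U_k$ holds for $v-q_k$ in both cases. On $D_j$, the function $z=v-\sum_k\theta_kq_k=\sum_k\theta_k(v-q_k)$ therefore satisfies
\begin{equation}\label{eq:Weighted}
 \sum_{l=0}^2\|r^{l-2}D^lz\|_{L_2(D_j)}^2\lesssim|v|_{H^2(D_j^+)}^2.
\end{equation}
Since $\delta\leq\sigma\leq H$, the one-dimensional Sobolev inequality on segments normal to the four sides of $D_j$ gives
\begin{equation*}
 \|g\|_{L_2(\Gamma_j)}^2\lesssim\delta\big(\sigma^{-1}\|g\|_{L_2(\Gamma_j(c_1\sigma))}^2+\sigma|g|_{H^1(\Gamma_j(c_1\sigma))}^2\big).
\end{equation*}
We apply this to $z$ and $\nabla z$ in \eqref{eq:Product}. As $r\approx\sigma$ on $\Gamma_j(c_1\sigma)$, it follows from \eqref{eq:Weighted} that
\begin{equation*}
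 |\psi_jz|_2^2\lesssim(\sigma/\delta)^3|v|_{H^2(D_j^+)}^2.
\end{equation*}
Now $\Pi_h(\psi_jv)-\Pi_h(\psi_jz)\in W_j$, and the sets $D_j^+$ have bounded overlap. By \eqref{eq:Stable}, we obtain \eqref{eq:Approximation} with $\lambda\approx(\sigma/\delta)^3$.
\end{proof}

In particular, $O(H/\delta)$ coarse functions per subdomain give a condition number that is bounded independently of $h$, $H$, $\delta$ and $\fA$.

\subsection{Optimality}
Since $J\lesssim H^{-2}$, the coarse spaces above have dimension $O(MH^{-2})$, with $M=1$ in Theorem~\ref{thm:Modified}. A dimension count shows that the orders obtained are the best possible for this size.

\begin{theorem}\label{thm:Optimal}
Assume {\rm(U1)}, {\rm(U3)} and $H\leq H_0$, and let $\fA=\emptyset$ and $M\geq1$. For every coarse space $\tV_0\subset V_h$ with $\dim\tV_0\leq MH^{-2}$, the preconditioner \eqref{eq:B} satisfies
\begin{equation*}
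 \kappa(B\tA_h)\gtrsim\big(H/(M\delta)\big)^3.
\end{equation*}
\end{theorem}
\begin{proof}
Let $\sigma=c_2H/M$, where $c_2>0$ is a small constant. If $\sigma<\delta$, the assertion follows from $\kappa\geq1$, so let $\sigma\geq\delta$. Choose $\alpha_k$ as in Lemma~\ref{lem:Interface}, and let $Y$ consist of all points of $h\Z^2\cap Q$ on the lines $x_1=\alpha_k$.

There are $\gtrsim(H\sigma)^{-1}$ disjoint discs $B(y_i,\sigma)\subset Q$ with $y_i\in Y$. For small $c_2$ their number exceeds $MH^{-2}$. Let $\beta_i$ be a smooth function supported in $B(y_i,\sigma)$, equal to $1$ on $B(y_i,\sigma/2)$, with $|\beta_i|_2\lesssim\sigma^{-1}$. By counting dimensions, we find $\xi\neq0$ such that $v=\Pi_h\sum_i\xi_i\beta_i$ satisfies $\sum_{p\in Y}v(p)v_0(p)=0$ for all $v_0\in\tV_0$.

For any decomposition $v=\sum_{j=0}^Jv_j$, this orthogonality and Lemma~\ref{lem:Interface} give
\begin{equation*}
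 \sigma|\xi|^2\lesssim h\sum_{p\in Y}v(p)^2\leq h\sum_{p\in Y}(v-v_0)(p)^2\lesssim\delta^3\sum_{j=1}^J|v_j|_2^2.
\end{equation*}
Since $|v|_2^2\lesssim\sigma^{-2}|\xi|^2$ by \eqref{eq:Stable}, we conclude from \eqref{eq:Kappa} that $\kappa(B\tA_h)\gtrsim(\sigma/\delta)^3$.
\end{proof}

\section{Concluding Remarks}\label{sec:Conclusions}
On uniform meshes with $H$ small, Theorem~\ref{thm:Lower} determines the worst-case condition number of the truncated two-level preconditioner for every overlap. The price of truncation, relative to the obstacle-free bound, is at most logarithmic for small overlap and can be polynomial for generous overlap. The extremal active sets consist of thin rows or small blocks of nodes. By Remark~\ref{rem:Thick}, thick active sets cause no loss.

For shape regular subdomains, the coarse space of Theorem~\ref{thm:Modified} restores the obstacle-free bound for all active sets.

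These estimates concern the linear systems within the active set algorithm and do not bound the number of its steps. We have not carried out numerical experiments, and a comparison of the running times of the two coarse spaces remains to be made.

\end{document}
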